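\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,framed,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\dkl}[2]{\mathrm{D}\left(#1\,\middle\|\,#2\right)}

\title{Calibrating Error to Variance for Arbitrary Statistics\\in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $k$ adaptively chosen analyses would need $m$ fresh observations if it were run alone. Known methods support all of them with about $m\sqrt{k}$ observations, and for arbitrary statistics this overhead cannot be improved. It was recently avoided for means of bounded functions, by an argument that depends on their linearity.

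We show that, for every statistic, the overhead can be exchanged for the removal of a few data points. Given $m\cdot\mathrm{polylog}(k)$ samples, our algorithm answers $k$ adaptively chosen statistics of $m$ observations, each reported to a fixed number of bits. The error on each one is at most twice its standard deviation, plus the amount by which leaving out $k$ points can move it on a typical fresh sample. No linearity, smoothness or worst-case sensitivity bound is assumed. More generally, leaving out $r\le m$ points reduces the overhead to $\tilde O(1+\sqrt{k/(r+1)})$, and an overhead of $\Omega(\sqrt{k}/(r+1))$ is necessary when $r\ll m$. As one consequence, $\mathrm{polylog}(k)$ samples from a Gaussian with known covariance suffice for $k$ adaptive statistical queries, in any dimension.

The main tool is a new inequality for product measures. If a sample is conditioned on any event of probability $e^{-b}$, then typically an $e^{-O(b)}$ fraction of its subsamples still look like a fresh sample with $O(b)$ points missing.
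\end{abstract}

\section{Introduction}

The accuracy of an estimator is normally judged by how much it varies from one fresh sample to the next. That yardstick loses its meaning when the estimator was chosen after looking at other results from the same dataset. Adaptive data analysis, as formulated by Dwork et al.~\cite{DFH15}, asks how much additional data is needed to restore it.

In its general form the problem is the following. An algorithm holds $n$ independent samples from an unknown distribution $\cP$ on a domain $\X$. An analyst submits statistics $f_1,\dots,f_k:\X^m\to\R$, choosing each after seeing the earlier answers. The answer $v_j$ should be about as good as the value of $f_j$ on $m$ fresh samples. If the statistics are fixed in advance, then $n=O(m\log k)$ suffices: split the data into blocks and report a median. Feldman and Steinke~\cite{FS17} showed that a differentially private median handles adaptive statistics, giving
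\begin{equation}\label{eq:old}
\left|v_j-\E f_j(\cP^m)\right|\le 2\,\sd(f_j(\cP^m))\quad\text{for all $j$,}\qquad\text{with}\qquad n=\tilde O(m\sqrt{k}).
\end{equation}
We call $n/m$ the \emph{overhead}. Lower bounds from fingerprinting codes~\cite{HU14,SU15} show that the overhead in \eqref{eq:old} is optimal.

Most later progress concerns statistical queries, that is, means of functions $\psi:\X\to[0,1]$. Feldman and Steinke~\cite{FS18} sought guarantees governed by the sampling variability of a query and not by its worst-case sensitivity. Using an averaged leave-one-out notion of stability, they showed that noise scaled to the empirical standard deviation gives error $\tilde O(k^{1/4}\sigma+\sqrt{k}/n)$, where $\sigma$ is the standard error of the mean. The factor $k^{1/4}$ is the overhead $\sqrt{k}$ in different units. Recently Gribelyuk et al.~\cite{GLL26} obtained error $\tilde O(1/\sqrt{n}+\sqrt{k}/n)$. For bounded means, then, the cost of adaptivity is an additive term.

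Their algorithm repairs an overfitted sample by putting weights on its points. This works because a mean depends on the sample only through the distribution of one random point. Regression coefficients, eigenvalues, test statistics and the error of a trained model depend on the points jointly. For general statistics of this kind, we know of no method with overhead below $\sqrt{k}$, even when every point has negligible influence.

This leaves a basic question open. Is the factor $\sqrt{k}$ the price of adaptivity for general analyses, or is it paid only by analyses that hinge on a handful of observations?

\subsection{Our Contributions}

We show that the second alternative holds. The relevant quantity is the spread of the delete-$r$ jackknife values~\cite{SW89} of a statistic on a fresh sample.

\begin{defn}[Leave-$r$-out range]\label{def:range}
For $f:\X^m\to\R$ and $z\in\X^{m+r}$, let $f^-(z)$ and $f^+(z)$ be the minimum and maximum of $f$ over the subsequences of $z$ of length $m$. The \emph{leave-$r$-out range} $\omega_r(f)$ is the least $\omega\ge0$ such that
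\[
\Pr_{Z\sim\cP^{m+r}}\left[f^+(Z)-f^-(Z)>\omega\right]\le 1/8.
\]
\end{defn}

The definition involves only typical samples, and points are removed but never inserted. Thus $\omega_r(f)$ can be small when the worst-case sensitivity of $f$ is huge, as it is for a sample median. Note that $\omega_0(f)=0$.

\begin{thm}[Main Theorem]\label{thm:main}
Let $m,k,\lambda\ge1$ and $r\ge0$ be integers and let $\beta\in(0,1/2)$. There is an algorithm that uses
\[
n=O\left((m+r)\cdot\left(1+\sqrt{\frac{k\lambda}{r+1}}\right)\cdot\log^7\frac{2k\lambda}{\beta}\right)
\]
samples from any distribution $\cP$ and answers $k$ adaptively chosen statistics $f_j:\X^m\to\R$, each taking at most $2^\lambda$ values, so that with probability at least $1-\beta$,
\[
\forall j\qquad \left|v_j-\E f_j(\cP^m)\right|\le 2\,\sd(f_j(\cP^m))+\omega_r(f_j).
\]
In fact each $v_j$ is within $\omega_r(f_j)$ of the interquartile interval of $f_j(\cP^m)$.
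\end{thm}

The parameter $\lambda$ is the number of bits of precision, which we think of as small. At $r=0$ the theorem recovers \eqref{eq:old}. At $r=k\le m$ the overhead is polylogarithmic in $k$ and does not depend on $m$. So any analysis that is insensitive to dropping $k$ observations can be run adaptively with the data needed to run it non-adaptively, up to logarithmic factors. The algorithm is not told the standard deviations or the ranges, and a badly behaved statistic does not harm the answers to the others. Other quantiles and tail probabilities can be estimated in the same way (Theorem~\ref{thm:bounded}).

The bound takes a simple form when changing one argument of $f$ changes its value by at most $\Delta$. Such an $f$ is called $\Delta$-sensitive.

\begin{cor}\label{cor:sens}
For $0\le r\le m$, a sample of size $m(1+\sqrt{k/(r+1)})\cdot\mathrm{polylog}(km/\beta)$ suffices to answer $k$ adaptively chosen $\Delta$-sensitive statistics on $\X^m$ with errors at most $2\,\sd(f_j(\cP^m))+(r+2)\Delta$, with probability at least $1-\beta$.
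\end{cor}

Examples with $\Delta=O(1/m)$ include U-statistics of fixed order with bounded kernels, eigenvalues of the second moment matrix of bounded vectors, and the minimum empirical risk of any model class under a bounded loss. Taking $r=\lfloor\sqrt m\rfloor$ gives error $O(1/\sqrt m)$ from $\tilde O(m+m^{3/4}\sqrt{k})$ samples, where earlier methods need $\tilde O(m\sqrt{k})$.

Because the overhead does not depend on $m$, we may also let $m$ tend to infinity. This gives a result about ordinary statistical queries in which no deletions appear.

\begin{cor}\label{cor:gauss}
Let $\beta,\gamma\in(0,1/2)$. For every dimension $d$ and radius $R$, there is an algorithm that takes $O(\gamma^{-3}\log^7(2k/\beta\gamma))$ samples from $\cN(u,I_d)$, where $u$ is unknown and $\|u\|\le R$, and with probability at least $1-\beta$ answers $k$ adaptively chosen statistical queries $\psi_j:\R^d\to[0,1]$ to within $\gamma$.
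\end{cor}

The queries here are arbitrary measurable functions. The general-purpose bounds grow polynomially in either $k$ or the dimension~\cite{BNS16,GLL26}.

The deletions in Theorem~\ref{thm:main} cannot be avoided.

\begin{prop}\label{prop:lower}
There is a constant $c>0$ such that the following holds whenever $k\ge1/c$ and $r+1\le cm$. On some finite domain, every algorithm that meets the error bound of Theorem~\ref{thm:main} with $\lambda=7$ and $\beta=1/10$ needs $n\ge c\,m\sqrt{k}/(r+1)$.
\end{prop}

Our results have three limitations. First, the bounds do not match for intermediate $r$. Polylogarithmic overhead is achieved at $r=k$ and requires $r=\tilde\Omega(\sqrt{k})$, and we leave the exact threshold open. In particular, the bound of \cite{GLL26} remains better for a large number of bounded means. Second, our algorithm takes time exponential in $m+r$. Third, we have not optimized the powers of the logarithm or of $\gamma$.

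\subsubsection{Fresh subsamples and generalization}

Suppose that an analyst has learned $b$ bits about a sample. The usual argument shows that events of probability much less than $e^{-b}$ remain unlikely. This says nothing at the scale of one standard deviation, where errors have constant probability, and the analyst really can overfit at that scale. Our key observation is that a large family of \emph{subsamples} is nevertheless unharmed.

Let $\X_\bot=\X\cup\{\bot\}$, where $\bot$ marks an erased entry, and let $\cP_\bot=\frac12\cP+\frac12\delta_\bot$. For $s\in\X^N$ and $T\subseteq[N]$, let $s_T\in\X_\bot^N$ be $s$ with the entries outside $T$ erased. If $S\sim\cP^N$ and $T$ is uniform, then $S_T\sim\cP_\bot^N$.

\begin{lem}[Fresh subsamples]\label{lem:fresh}
Let $b\ge1$ and let $G\subseteq\X_\bot^N$ satisfy $\cP_\bot^N(G)\ge3/4$. Let $G'\subseteq\X_\bot^N$ contain every string that is obtained from a member of $G$ by erasing at most $4b$ entries. Then, with probability at least $1-e^{-b}$ over $S\sim\cP^N$, at least an $e^{-10b}$ fraction of the sets $T\subseteq[N]$ satisfy $S_T\in G'$.
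\end{lem}

The hypothesis only asks for probability $3/4$, while the conclusion fails with probability $e^{-b}$, at no cost in sample size. The conclusion therefore survives the leakage of about $b$ bits. We apply it with $G$ the set of strings on which all of the analyst's queries are accurate.

The algorithm cannot recognize the good subsets, since they depend on $\cP$. However, multiplicative weights over all subsets will match their predictions after roughly $b$ corrections. The corrections come from a second part of the dataset. That part leaks less than the first, and is in turn corrected by a third, and so on. We take this hierarchy from \cite{GLL26}.

Figure~\ref{fig:alg} gives the algorithm for queries that change little when one entry is erased. Section~\ref{sec:general} reduces arbitrary statistics to such queries.

\begin{figure}[ht]
\begin{framed}
\noindent\textbf{Parameters:} integers $p,B,g,L\ge1$ and reals $\tau,\Lambda>0$.

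\noindent\textbf{Input:} $pBgL$ points, divided into $p$ \emph{levels}. Each level has $B$ \emph{blocks}, and each block has $g$ \emph{segments} $\sigma\in\X^L$.

\smallskip
\noindent Each segment $\sigma$ keeps a distribution $w_\sigma$ on subsets of $[L]$, initially uniform. For the current query $H$, let $\mu_\ell$ be the average of $\E_{T\sim w_\sigma}[H(\sigma_T)]$ over the segments of level $\ell$. To \emph{tilt level $\ell$ by $\eta$}, multiply $w_\sigma(T)$ by $e^{\eta H(\sigma_T)}$ and renormalize, for each segment of that level. Each $\xi$ below is a new Laplace variable of scale $\tau/\Lambda$.

\smallskip
\noindent For each query $H:\X_\bot^L\to[0,1]$:
\begin{enumerate}
\item For $\ell=1,\dots,p-1$, \emph{test link $\ell$}: compute $D=\mu_\ell-\mu_{\ell+1}+\xi$. If $|D|\le6\tau$, the test is \emph{quiet}. Otherwise make a \emph{correction}:
\begin{itemize}
\item With $\zeta=\mathrm{sign}(D)$, tilt level $\ell$ by $-2\zeta\tau$ and level $\ell+1$ by $\zeta\tau$.
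\item If link $\ell$ has now had $2^{p-\ell}$ corrections in total, halt. Otherwise restart Step 1.
\end{itemize}
\item Output $\mu_1+\xi$.
\end{enumerate}
\end{framed}
\caption{Answering adaptive queries by reweighting subsamples.}\label{fig:alg}
\end{figure}

\subsection{Related work}

The closest work is that of Gribelyuk, Lin, Lyu, Majid, Woodruff, Yu and Zhou~\cite{GLL26}. The chain of levels, the correction of both sides of a link, the shared potential and the caps on corrections are all their ideas. So is the use of sequential likelihood ratios to show that a good reweighting exists. They keep the likelihood ratio of each point bounded by means of differential privacy, and they reweight individual points. We reweight entire subsamples and make no attempt to protect individual points. Lemma~\ref{lem:fresh} shows that the damage from any leak of bounded size can be confined to a few missing points, which is what lets us treat arbitrary statistics.

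For $\Delta$-sensitive statistics of all $n$ points, Bassily et al.~\cite{BNS16} obtain error $\tilde O(k^{1/4}\sqrt{n}\Delta)$. Blanc~\cite{Bla23} obtains guarantees like \eqref{eq:old} from uniform subsampling. Shenfeld and Ligett~\cite{SL23} give variance-dependent bounds for Gaussian noise. Bassily and Freund~\cite{BF16} allow general concentrated queries, with error that grows as $\sqrt{k}$; see also \cite{RCS25}. Nissim et al.~\cite{NSS18} show that an algorithm which keeps empirical means close to true means must lose a factor of about $k^{1/4}$. Like the algorithm of \cite{GLL26}, ours allows the sample to be overfitted.

The proof of Lemma~\ref{lem:fresh} is a coupling argument in the style of Marton~\cite{Mar96}. Its statement is related to Talagrand's inequalities for product spaces~\cite{Tal95} and to reverse hypercontractivity~\cite{MOS13}. Our reduction from arbitrary statistics uses the monotonization idea of Linder et al.~\cite{LRSS25}, which builds on \cite{FDY22}. Broderick, Giordano and Meager~\cite{BGM20} proposed sensitivity to dropping a few observations as a diagnostic for empirical findings. Theorem~\ref{thm:main} shows that the same quantity bounds the cost of adaptivity.

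\section{Notation, Definitions, \& Key Properties}

The domain $\X$ is any standard Borel space, and all sets and functions are measurable. We write $f(\cP^m)$ for the value of $f$ on $m$ independent draws from $\cP$. The interquartile interval of a real random variable $Y$ is the set of $v$ with $\Pr[Y\le v]\ge1/4$ and $\Pr[Y\ge v]\ge1/4$. The analyst may know $\cP$. By conditioning on its coins, we assume that it is deterministic.

A query $H:\X_\bot^L\to[0,1]$ has \emph{erasure sensitivity} $\Delta$ if replacing any one entry of any input by $\bot$ changes $H$ by at most $\Delta$. Its true value is $\theta(H)=\E H(\cP_\bot^L)$.

We use Hoeffding's lemma, $\ln\E e^{\eta Y}\le\eta\,\E Y+\eta^2/8$ for $Y\in[0,1]$, and the tail bound that follows from it.

\subsection{KL divergence}

If $\nu$ has density $h$ with respect to $\cP$, then $\dkl{\nu}{\cP}=\E_\cP[\phi(h)]$, where $\phi(h)=h\ln h-h+1$. For all $h\ge0$,
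\begin{equation}\label{eq:phi}
\phi(h)\ge\frac{(h-1)^2}{2\max\{h,1\}}\qquad\text{and}\qquad\phi(h)\ge\left(\tfrac12-h\right)_+ .
\end{equation}
The first bound is Taylor's theorem at $h=1$, as $\phi''(h)=1/h$. The second holds because $h\ln h\ge-1/e$ and $\phi\ge0$. We also use the chain rule and the following consequence of data processing.

\begin{lem}[see {\cite[Section 3.3]{FS18}}]\label{lem:event}
For distributions $P,Q$ and any event $E$, we have $P(E)\ln(1/Q(E))\le\dkl{P}{Q}+\ln2$.
\end{lem}

\subsection{Composition with quiet steps}

The next lemma says that quiet tests cost nothing. It is a form of the sparse vector technique~\cite{DNR09}, close to the target-charging analysis of Cohen and Lyu~\cite{CL23}. We include a proof because we need it when the total privacy loss is large.

\begin{lem}\label{lem:quiet}
Let $\eps\le1/4$, and let $P$ and $Q$ be the laws of two sequences of bounded length. Suppose that, after each history, the next step is either \emph{free}, meaning that its two conditional laws agree, or \emph{charged}, meaning that their density ratio lies in $[e^{-\eps},e^{\eps}]$. Suppose that on every path at most $h$ charged steps have an outcome other than a fixed symbol ``quiet''. Then every event $E$ satisfies
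\[
P(E)\le e^{3\eps^2h}\sqrt{Q(E)}.
\]
\end{lem}

\begin{proof}
Fix a history followed by a charged step. Let $\rho$ be the conditional density ratio, let $J$ be the indicator that the outcome is not quiet, and put $q=\E_Q J$ and $a=e^\eps-1$. Then $|\rho-1|\le a$ and $\E_Q[\rho-1]=0$.

The outcomes with $J=1$ contribute at most $a^2q$ to $\E_Q(\rho-1)^2$. There is only one quiet outcome, so it contributes at most
\[
a\,\bigl|\E_Q[(\rho-1)(1-J)]\bigr|=a\,\bigl|\E_Q[(\rho-1)J]\bigr|\le a^2q.
\]
Hence $\E_Q\rho^2\le1+2a^2q$, and
\[
\E_Q\left[\rho^2e^{-6\eps^2J}\right]\le1+2a^2q-(1-e^{-6\eps^2})e^{-2\eps}q\le1 .
\]
The last step uses $2a^2\le2.6\eps^2$, $1-e^{-6\eps^2}\ge4.8\eps^2$ and $e^{-2\eps}\ge0.6$. Multiplying over the steps gives $\E_Q[(dP/dQ)^2]\le e^{6\eps^2h}$. The claim follows from Cauchy--Schwarz.
\end{proof}

\section{Fresh Subsamples \& Generalization}

We first prove Lemma~\ref{lem:fresh}, and then put it in the form needed for a list of queries.

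\subsection{Thinning a conditioned sample}

The idea is to run rejection sampling on a conditioned sample, one point at a time. This restores the correct distribution wherever conditioning has reduced the density by at most a factor of two. Elsewhere some points are lost. Both the number of lost points and the bias of the rejection coins are bounded by the KL divergence.

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
Let $A$ be the set of $s\in\X^N$ for which less than an $e^{-10b}$ fraction of the sets $T$ have $s_T\in G'$. Suppose for a contradiction that $\cP^N(A)>e^{-b}$. Let $\nu$ be $\cP^N$ conditioned on $A$, and draw $S\sim\nu$. Let $h_i$ be the density of $S_i$ given $S_1,\dots,S_{i-1}$, with respect to $\cP$. By the chain rule,
\begin{equation}\label{eq:budget}
\sum_{i=1}^N\E\int\phi(h_i)\,d\cP=\dkl{\nu}{\cP^N}=\ln\frac1{\cP^N(A)}<b.
\end{equation}

\emph{The coupling.} We construct $T\subseteq[N]$ and $Z\in\X_\bot^N$, using independent coins for each index. Let $\delta_i=\int(\frac12-h_i)_+\,d\cP$.
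\begin{itemize}
\item With probability $\kappa_i=\min\{1,1/(2h_i(S_i))\}$, put $i$ in $T$ and set $Z_i=S_i$.
\item Otherwise $i\notin T$. In that case, with probability $\delta_i/(\frac12+\delta_i)$, call $i$ \emph{lost} and draw $Z_i$ from the density $(\frac12-h_i)_+/\delta_i$. With the remaining probability set $Z_i=\bot$.
\end{itemize}
Condition on $S_1,\dots,S_{i-1}$ and on the coins of the earlier indices. Then $S_i$ still has density $h_i$. The first case contributes density $\min\{h_i,\frac12\}$ to the law of $Z_i$, and has probability $\frac12-\delta_i$. So $i$ is lost with probability $\delta_i$, and this contributes density $(\frac12-h_i)_+$. The two densities sum to $\frac12$. Thus the conditional law of $Z_i$ is $\cP_\bot$, and therefore $Z\sim\cP_\bot^N$.

\emph{Few points are lost.} The string $S_T$ is $Z$ with its lost entries erased. By \eqref{eq:phi} and \eqref{eq:budget}, the expected number of lost entries is $\sum_i\E\delta_i<b$. By Markov's inequality there are more than $4b$ of them with probability at most $1/4$. Also $Z\in G$ with probability at least $3/4$. Hence
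\begin{equation}\label{eq:half}
\Pr[S_T\in G']\ge1/2.
\end{equation}

\emph{The set $T$ is not far from uniform.} Given $S$, the events $i\in T$ are independent with probabilities $\kappa_i$. The KL divergence of a coin of bias $\kappa$ from a fair coin is at most their $\chi^2$ divergence, which is $(2\kappa-1)^2$. For $\kappa=\min\{1,1/(2h)\}$ we have
\[
h(2\kappa-1)^2\le\frac{2(h-1)^2}{\max\{h,1\}}\le4\phi(h).
\]
Indeed, the left side is $(h-1)^2/h$ when $h\ge\frac12$, and it is $h\le2(1-h)^2$ when $h<\frac12$. Let $U$ be the uniform distribution on subsets of $[N]$. Averaging over $S_i$, which has density $h_i$, and summing over $i$ gives
\[
\dkl{(S,T)}{\nu\times U}\le4\sum_{i=1}^N\E\int\phi(h_i)\,d\cP<4b.
\]

Since $\nu$ is supported on $A$, the event $S_T\in G'$ has probability less than $e^{-10b}$ under $\nu\times U$. Lemma~\ref{lem:event} and \eqref{eq:half} now give $5b\le4b+\ln2$, which is false for $b\ge1$.
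\end{proof}

Two examples explain the two losses in the lemma. A sample of random signs may have sum about $\sqrt{bN}$, and then only an $e^{-\Theta(b)}$ fraction of its subsamples are nearly balanced. A sample may also avoid a fixed set of measure $b/N$, and then every subsample lacks the $\Theta(b)$ points that a fresh one would have there.

\subsection{Generalization for a list of queries}

For $z\in\X_\bot^{gL}$, let $\bar H(z)$ be the average of $H$ over the $g$ consecutive segments of $z$ of length $L$. For a block $s\in\X^{gL}$ and a list of queries $\mathcal H$, the set of \emph{accurate subsets} is
\[
\Gamma(s,\mathcal H)=\left\{T\subseteq[gL]:\ |\bar H(s_T)-\theta(H)|\le2\tau\text{ for all }H\in\mathcal H\right\}.
\]
We say that $s$ is \emph{$b$-good for $\mathcal H$} if $\Gamma(s,\mathcal H)$ contains at least an $e^{-10b}$ fraction of all subsets.

\begin{cor}\label{cor:good}
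Let $\mathcal H$ be a fixed list of at most $k$ queries of erasure sensitivity $\Delta$. Suppose that $b\ge1$, $2ke^{-2g\tau^2}\le1/4$ and $4b\Delta\le g\tau$. Then $S\sim\cP^{gL}$ is $b$-good for $\mathcal H$ with probability at least $1-e^{-b}$.
\end{cor}

\begin{proof}
Let $G$ be the set of $z$ with $|\bar H(z)-\theta(H)|\le\tau$ for all $H\in\mathcal H$. Define $G'$ in the same way with $2\tau$. Hoeffding's inequality gives $\cP_\bot^{gL}(G)\ge3/4$. Erasing at most $4b$ entries changes each $\bar H$ by at most $4b\Delta/g\le\tau$. So Lemma~\ref{lem:fresh} applies.
\end{proof}

\section{Analysis of our Algorithm}

This section proves the following guarantee for the algorithm of Figure~\ref{fig:alg}.

\begin{thm}\label{thm:core}
Let $\Delta\in(0,1]$ and $\beta,\gamma\in(0,1/2)$. With the parameters below, the algorithm uses
\[
O\left(L\cdot(1+\sqrt{k\Delta})\cdot\gamma^{-3}\log^7(2k/\beta\gamma)\right)
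\]
samples. Given $k$ adaptively chosen queries $H_j:\X_\bot^L\to[0,1]$ of erasure sensitivity $\Delta$, with probability at least $1-\beta$ it does not halt and every answer is within $\gamma$ of $\theta(H_j)$.
\end{thm}

Let $p$ be the integer with $2^{p-1}\le\min\{k,1/\Delta\}<2^p$. For a large absolute constant $C$, set
\[
\tau=\frac{\gamma}{7p},\qquad
\Lambda=C\ln\frac{2k}{\beta\gamma},\qquad
\eps=\frac14\sqrt{\frac{2^{p-1}}{k}},\qquad
g=\left\lceil\frac{10p\Lambda}{\tau^2}\right\rceil,\qquad
B=\left\lceil\frac{\Lambda}{\eps\tau}\right\rceil .
\]
Then $\eps\le1/4$ and $1/\eps=O(1+\sqrt{k\Delta})$. The sample size is $pBgL=O(Lp^5\Lambda^2/(\eps\gamma^3))$, which is as claimed. Since $pB$ is at most $\Lambda$ times a fixed polynomial in $k/\gamma$, we can choose $C$ so that
\begin{equation}\label{eq:union}
\Lambda\ge4,\qquad 3pk\,e^{-\Lambda}\le\beta/2,\qquad pB\,e^{-\Lambda/4}\le\beta/2 .
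\end{equation}
The leakage budget of a block in level $\ell$ is $b_\ell=2^{p-\ell}\Lambda$.

\subsection{Stability of our algorithm}

The first step is to show that every block remains good for the queries that are actually asked. Because the caps on corrections are enforced on every run, this step does not depend on the accuracy of the answers.

\begin{prop}\label{prop:stable}
Let $\mathcal H$ be the list of all queries that the algorithm receives, including any query on which it halts. With probability at least $1-\beta/2$, for every $\ell$, every block of level $\ell$ is $b_\ell$-good for $\mathcal H$.
\end{prop}

\begin{proof}
Let the \emph{transcript} consist of the outcomes of all tests (quiet, $+$ or $-$) and all the answers. It determines $\mathcal H$. Each distribution $w_\sigma$ is a function of $\sigma$ and the transcript so far.

Consider one block of level $\ell$, and condition on the contents of all other blocks. Let $P_s$ be the law of the transcript when this block equals $s$. Let $Q=P_{s_0}$ for an arbitrary fixed $s_0$.

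Given the transcript so far, replacing $s$ by $s_0$ changes $\mu_\ell$ by at most $1/B$ and leaves the other levels unchanged. So the steps that do not involve $\mu_\ell$ are free in the sense of Lemma~\ref{lem:quiet}. The remaining steps add Laplace noise of scale $\tau/\Lambda$, and $\Lambda/(B\tau)\le\eps$, so they are charged steps with parameter $\eps$.

A charged step that is not quiet is a correction at link $\ell-1$ or $\ell$, or an answer if $\ell=1$. Their number is at most $h=3\cdot2^{p-\ell}$ for $\ell\ge2$, and at most $h=k+2^{p-1}$ for $\ell=1$. Since $\eps^2\le1/16$ and $\eps^2k=2^{p-1}/16$, in both cases $3\eps^2h\le2^{p-\ell}$.

Let $E_s$ be the set of transcripts for whose queries $s$ is not $b_\ell$-good. The hypotheses of Corollary~\ref{cor:good} hold, because $2ke^{-2g\tau^2}\le2ke^{-\Lambda}\le1/4$ and $4b_\ell\Delta\le4\Lambda\le g\tau$. A transcript drawn from $Q$ is independent of the block $S\sim\cP^{gL}$. Therefore $\E_S[Q(E_S)]\le e^{-b_\ell}$. By Lemma~\ref{lem:quiet} and Jensen's inequality,
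\[
\E_S[P_S(E_S)]\le e^{3\eps^2h}\sqrt{\E_S[Q(E_S)]}\le\exp\left(2^{p-\ell}(1-\Lambda/2)\right)\le e^{-\Lambda/4}.
\]
A union bound over the $pB$ blocks and \eqref{eq:union} complete the proof.
\end{proof}

\subsection{Accuracy guarantees}

We now show that a run in which all blocks are good and all noise is small gives accurate answers. This part of the argument is deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
There are fewer than $2^p\le2k$ corrections in any run. So Step 1 is started at most $3k$ times, and at most $3pk$ noise variables are drawn. Each exceeds $\tau$ in absolute value with probability $e^{-\Lambda}$. By \eqref{eq:union} and Proposition~\ref{prop:stable}, with probability at least $1-\beta$ all the noise is bounded by $\tau$ and all blocks are good. Fix such a run, with query list $\mathcal H$.

\emph{The potential.} For a block $s$, let $w_s$ be the product of the current distributions $w_\sigma$ of its $g$ segments. This is a distribution on subsets of $[gL]$. Define
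\[
\Phi_\ell=\frac1{Bg}\sum_{s\text{ in level }\ell}\ln\frac1{w_s(\Gamma(s,\mathcal H))},
\qquad
\Psi=\sum_{\ell=1}^p2^{\ell-p}\,\Phi_\ell .
\]
The sets $\Gamma(s,\mathcal H)$ are defined by the whole run and do not change with time. Each $\Phi_\ell$ is nonnegative. Initially $\Phi_\ell\le10b_\ell/g$, so initially $\Psi\le10p\Lambda/g\le\tau^2$.

\emph{The effect of a tilt.} Let $H$ be the current query and $\theta=\theta(H)$. Tilting by $\eta$ multiplies $w_s(T)$ by $e^{\eta g\bar H(s_T)}/W$, where $W$ is the normalizing constant. Hoeffding's lemma, applied to each segment, gives
\[
\ln W\le\eta g\,\E_{T\sim w_s}[\bar H(s_T)]+g\eta^2/8 .
\]
For $T\in\Gamma(s,\mathcal H)$ we have $\eta\bar H(s_T)\ge\eta\theta-2\tau|\eta|$. Averaging over blocks shows that tilting level $\ell$ by $\eta$ increases $\Phi_\ell$ by at most
\begin{equation}\label{eq:tilt}
\eta(\mu_\ell-\theta)+2\tau|\eta|+\eta^2/8 .
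\end{equation}

\emph{The algorithm does not halt.} At a correction of link $\ell$ with sign $\zeta$, we have $\zeta(\mu_\ell-\mu_{\ell+1})\ge5\tau$. Apply \eqref{eq:tilt} to level $\ell$ with $\eta=-2\zeta\tau$, and to level $\ell+1$ with $\eta=\zeta\tau$. The second level has twice the weight in $\Psi$, so the unknown $\theta$ cancels. The change in $\Psi$ is at most
\[
2^{\ell-p}\left(-2\tau\zeta(\mu_\ell-\mu_{\ell+1})+8\tau^2+\tfrac34\tau^2\right)\le-\tfrac54\cdot2^{\ell-p}\tau^2 .
\]
Thus $0\le\Psi\le\tau^2$ throughout the run, and link $\ell$ has at most $\frac45\cdot2^{p-\ell}$ corrections. No cap is reached.

\emph{The answers are accurate.} At all times $\Phi_p\le\Psi\le\tau^2$. Consider a hypothetical tilt of level $p$ by $\eta=-2\tau\,\mathrm{sign}(\mu_p-\theta)$. The potential $\Phi_p$ would remain nonnegative, so \eqref{eq:tilt} gives
\[
0\le\tau^2-2\tau|\mu_p-\theta|+4\tau^2+\tau^2/2 .
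\]
Hence $|\mu_p-\theta|\le3\tau$. An answer is given only after all $p-1$ tests have been quiet with the current weights, so $|\mu_\ell-\mu_{\ell+1}|\le7\tau$ for every $\ell$. Including the output noise, the error is at most $\tau+7(p-1)\tau+3\tau\le7p\tau=\gamma$.
\end{proof}

\section{Arbitrary Statistics}\label{sec:general}

\subsection{Removing the sensitivity assumption}

Every bounded statistic can be replaced by one of low sensitivity that stays between its extreme leave-$r$-out values. The construction follows \cite{FDY22,LRSS25}.

\begin{lem}\label{lem:smooth}
For every $F:\X^m\to[0,1]$ there is $\tilde F:\X^{m+r}\to[0,1]$ with $F^-\le\tilde F\le F^+$, such that $|\tilde F(z)-\tilde F(z')|\le1/(r+1)$ whenever $z$ and $z'$ have a common subsequence of length $m+r-1$.
\end{lem}

\begin{proof}
For a finite sequence $z$ and $y\in[0,1]$, let $D_y(z)$ be the least number of entries that must be deleted from $z$ so that no remaining subsequence of length $m$ has $F>y$. For $z\in\X^{m+r}$ put
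\[
\tilde F(z)=\frac1{r+1}\int_0^1D_y(z)\,dy .
\]
Here $0\le D_y(z)\le r+1$. The value is $0$ if $y\ge F^+(z)$, and it is $r+1$ if $y<F^-(z)$. This proves $F^-\le\tilde F\le F^+$.

If $z''$ is $z$ with one entry deleted, then $D_y(z'')\le D_y(z)\le D_y(z'')+1$. Taking $z''$ to be the common subsequence gives $|D_y(z)-D_y(z')|\le1$.
\end{proof}

\begin{thm}\label{thm:bounded}
Let $\beta,\gamma\in(0,1/2)$. There is an algorithm that uses
\[
O\left(\left(m+r+\log\frac1\gamma\right)\left(1+\sqrt{\frac{k}{r+1}}\right)\gamma^{-3}\log^7\frac{2k}{\beta\gamma}\right)
\]
samples and answers $k$ adaptively chosen functions $F_j:\X^m\to[0,1]$ with numbers $a_j$ such that, with probability at least $1-\beta$,
\[
\forall j\qquad\E F_j^-(\cP^{m+r})-\gamma\le a_j\le\E F_j^+(\cP^{m+r})+\gamma .
\]
\end{thm}

\begin{proof}
Let $L=4(m+r)+\lceil8\ln(2/\gamma)\rceil$ and fix a point $x_0\in\X$. Given $F$, define $H(z)$ for $z\in\X_\bot^L$ as follows. List the unerased entries of $z$ in order, append copies of $x_0$ as needed, and apply $\tilde F$ to the first $m+r$ entries.

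Erasing one more entry of $z$ gives an argument of $\tilde F$ that shares a subsequence of length $m+r-1$ with the old one. So $H$ has erasure sensitivity $1/(r+1)$.

Under $\cP_\bot^L$, fewer than $m+r\le L/4$ entries are unerased with probability at most $e^{-L/8}\le\gamma/2$. Conditioned on the opposite event, the argument of $\tilde F$ has law $\cP^{m+r}$. Hence $|\theta(H)-\E\tilde F(\cP^{m+r})|\le\gamma/2$. Now apply Theorem~\ref{thm:core} with accuracy $\gamma/2$, and use $F^-\le\tilde F\le F^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Theorem~\ref{thm:bounded} with $\gamma=1/8$ and $k\lambda$ queries. Let the current statistic $f$ take the values $y_1<\dots<y_t$, where $t\le2^\lambda$, and put $y_0=-\infty$. Let $F_i$ be the indicator of $f\le y_i$. Then $F_i^+$ is the indicator of $f^-\le y_i$, and $F_i^-$ is the indicator of $f^+\le y_i$.

The answers $a_0=0$ and $a_t=1$ are exact without any query. By bisection, at most $\lambda$ queries find an index $i$ with $a_{i-1}<1/2\le a_i$. We output $v=y_i$. If all the queries are answered as promised, then for $Z\sim\cP^{m+r}$,
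\[
\Pr[f^-(Z)\le v]\ge3/8\qquad\text{and}\qquad\Pr[f^+(Z)\ge v]\ge3/8 .
\]
Let $\omega=\omega_r(f)$ and $Y=f(Z_1,\dots,Z_m)$. Then $f^-(Z)\le Y\le f^+(Z)$, and these bounds are more than $\omega$ apart with probability at most $1/8$. Therefore
\begin{equation}\label{eq:iqr}
\Pr[Y\le v+\omega]\ge1/4\qquad\text{and}\qquad\Pr[Y\ge v-\omega]\ge1/4 .
\end{equation}
So $v$ is within $\omega$ of the interquartile interval of $Y$. By Chebyshev's inequality, every point of that interval is within $2\,\sd(Y)$ of $\E Y$.
\end{proof}

\subsection{Low-sensitivity statistics and Gaussian data}

\begin{proof}[Proof of Corollary~\ref{cor:sens}]
Average $f$ over all orderings of its arguments. This preserves the mean and increases neither the variance nor the sensitivity, so we may assume that $f$ is symmetric. Two subsequences of length $m$ of a sequence of length $m+r$ share at least $m-r$ entries. Hence $f^+-f^-\le r\Delta$ everywhere.

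Round $f$ to the nearest multiple of $\Delta$. The result takes at most $m+2$ values, and its leave-$r$-out range is at most $(r+1)\Delta$. Apply Theorem~\ref{thm:main} to it. Then \eqref{eq:iqr} holds for the unrounded statistic with $\omega=(r+2)\Delta$, and Chebyshev's inequality finishes the proof.
\end{proof}

For Gaussian data we split each observation into many small pieces, as in data thinning~\cite{NDGW24}. Losing $k$ pieces then has almost no effect.

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $m\ge k+\log(1/\gamma)$ be a large even integer, and let $\cP=\cN(\frac2m u,\frac2m I_d)$. The sum of $m/2$ independent draws from $\cP$ has law $\cN(u,I_d)$. Their conditional law given the sum does not depend on $u$. So the algorithm can turn each of its observations into $m/2$ independent draws from $\cP$.

Given a query $\psi$, define
\[
F(x_1,\dots,x_m)=\E_{V\sim\cN(0,I_d/2)}\left[\psi\left(V+\tfrac12\textstyle\sum_{i=1}^m x_i\right)\right].
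\]
Under $\cP^m$ the argument of $\psi$ has law $\cN(u,I_d)$. So $\E F(\cP^m)$ is the desired answer, and it lies between $\E F^-$ and $\E F^+$.

The total variation distance between $\cN(a,I_d/2)$ and $\cN(a',I_d/2)$ is at most $\|a-a'\|$. With $r=k$, it follows that $F^+(z)-F^-(z)\le k\max_i\|z_i\|$. Under $\cP^{m+k}$ the expectation of this bound is $O(kR/m+k\sqrt{(d+\log m)/m})$. Choose $m$ so that it is at most $\gamma/2$.

Theorem~\ref{thm:bounded} with accuracy $\gamma/2$ needs $O(m\gamma^{-3}\log^7(2k/\beta\gamma))$ draws from $\cP$. Each observation supplies $m/2$ of them, which gives the stated sample size.
\end{proof}

\subsection{Deletions are necessary}

We use the following consequence of the lower bound of Steinke and Ullman~\cite{SU15}. There is $c_0>0$ such that, for every large $k$ and a suitable finite domain, no algorithm with fewer than $c_0\sqrt{k}$ samples can guarantee to answer $k$ adaptive statistical queries, all to within $1/10$, with probability $4/5$.

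\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\cP$ be a distribution on that domain, and add a new point $*$. For a large constant $C_1$, put $\pi=C_1(r+1)/m$, which is at most $1$ if $c\le1/C_1$. Let $\cP'=(1-\pi)\delta_*+\pi\cP$. Given a statistical query $\psi$, let $f(x_1,\dots,x_m)$ be the mean of $\psi$ over the entries other than $*$, rounded to a multiple of $1/100$. Set $f=0$ if there are no such entries. Then $f$ takes at most $2^7$ values.

Among $m$ or $m+r$ draws from $\cP'$, at least $C_1(r+1)/2$ differ from $*$, except with probability $e^{-C_1/8}$. On that event the unrounded mean has mean squared error at most $1/(2C_1)$ as an estimate of $\E\psi(\cP)$. Moreover, deleting $r$ entries moves it by at most $2/C_1$. For large $C_1$, the statistic $f$ under $\cP'$ therefore has bias and standard deviation at most $1/100$, and $\omega_r(f)\le1/50$. An answer meeting the bound of Theorem~\ref{thm:main} is then within $1/20$ of $\E\psi(\cP)$.

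By Markov's inequality, $n$ draws from $\cP'$ can be simulated from $\lfloor10\pi n\rfloor$ draws from $\cP$, except with probability $1/10$. So that many samples suffice to answer $k$ adaptive statistical queries to within $1/20$ with probability $4/5$. Hence $10\pi n\ge c_0\sqrt{k}$, which is the claim.
\end{proof}

\end{document}
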